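# Two Flags Suffice: Short Proofs for Forward–Backward Persistence on Graphs, Simplices, and Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward–backward (FB) persistence records the homology of a complex that is first built up by inclusions and then shrunk to a point by contractions. Ji, Roy and Garg (2026) proved two theorems about it: it is more expressive than its two halves together, and it is stable. We give short, self-contained proofs of both. For stability, we treat cycles and boundaries as two flags in one vector space. When one flag is fixed, the times given by the other are minima over fixed sets, so they are 1-Lipschitz. This argument covers all degrees and all finite cell complexes at once, uses no earlier stability theorem, and improves the original bound to a sharp one. For expressivity, two colorings of three disjoint edges replace a computer-checked example.

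## 1 Introduction

Persistent homology (PH) supplies graph neural networks with global information that message passing misses. To be useful, such a descriptor should separate many inputs and should change little when its filtration is perturbed. Ji, Roy and Garg (2026), henceforth JRG, introduced descriptors that mix inclusions with contractions, and established these two properties in their Theorems 1 and 2.

Their stability proof takes a long route. In positive degrees it replaces contractions by cones, triangulates, and invokes the stability theorem of Cohen-Steiner et al. (2007). Coning changes the diagram in degree zero, so that case needs a second argument, by interpolation (Cohen-Steiner et al., 2006; Skraba & Turner, 2021). One could instead quote algebraic stability (Chazal et al., 2009), but the difficulty then sits in the quoted theorem.

We argue directly. Every $k$-chain $c$ of the original complex has a time $b(c)$ at which it becomes a cycle and a time $d(c)$ at which it becomes a boundary. The nonzero chains split into layers $L_1,\dots,L_n$, chosen using $b$ alone, and the diagram consists of the points

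$$\Big(b|_{L_j},\ \min_{c\in L_j}d(c)\Big).$$

Perturbing $d$ by $\varepsilon$ therefore moves each death by at most $\varepsilon$ and moves no birth. Exchanging $b$ and $d$ finishes the proof.

The argument builds on earlier ideas in three ways. (1) That two flags have a common basis is classical. Henselman & Ghrist (2016) read barcodes from such bases, and Lentz et al. (2026) use two filtrations of a chain space to compute relative persistence. (2) The strategy of changing one filtration at a time comes from Usher & Zhang (2016). Their argument and its adaptation by Mémoli & Zhou (2022) are the closest earlier work. Bauer & Lesnick (2015) also move births and deaths separately. (3) Our contribution is to run this strategy on a single vector space, where births and deaths are symmetric. One choice of minimizers then gives both the barcode and its stability. Appendix C compares the proofs.

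The table gives an overview, and the proofs are in the Appendix.

| Result | Method | Statement | Proof |
|---|---|---|---|
| Expressivity (JRG, Theorem 1) | Three colored edges | Section 3 | Appendix A |
| Stability (JRG, Theorem 2) | Minima over fixed layers | Section 4 | Appendix B |

## 2 Background and Preliminaries

Let $X$ be a nonempty finite CW complex. This includes graphs with loops and multiple edges, simplicial complexes, and regular cell complexes. Chains and homology are cellular, with coefficients in $\mathbb Z/2$. A **filtration function** is a real function $f$ on the cells of $X$ whose sublevel sets $\{f\le t\}$ are subcomplexes.

For subcomplexes $A\subseteq K$, the quotient $K/A$ collapses $A$ to one vertex and keeps the other cells. We set $K/\emptyset=K$. The quotient map is cellular, so it induces a chain map (Hatcher, 2002, Chapter 0 and Section 2.2). This chain map is surjective, because every cell of $K/A$ comes from a cell of $K$ of the same dimension.

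**Definition 1.** A **schedule** is a pair $(f,h)$ of filtration functions with $f\le h$. A cell $\sigma$ is included at time $f(\sigma)$ and contracted at time $h(\sigma)$. We write

$$K_t=\{f\le t\},\qquad A_t=\{h\le t\},\qquad Y_t=K_t/A_t .$$

For $s\le t$, the inclusion $K_s\subseteq K_t$ induces a map $Y_s\to Y_t$. The **persistence diagram** $\operatorname{PH}_k(f,h)$ has one point $(x,y)$ for each summand $[x,y)$ in the interval decomposition of $(H_k(Y_t))_t$.

The **bottleneck distance** $d_B$ is the least $\varepsilon$ for which two diagrams admit a bijection moving each coordinate by at most $\varepsilon$, after points $(t,t)$ are added to either diagram as needed. We use the convention $|\infty-\infty|=0$.

JRG phrase $d_B$ using bijections between diagrams of equal size, so we also treat the stricter convention in which trivial pairs are kept and no points may be added. Carry out the schedule one cell at a time, breaking ties so that faces come first and each cell is included before it is contracted. Take the diagram of this finer sequence and label each step by its time. We call the result the **full diagram**.

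## 3 Forward and Backward Persistence Together Are Not Enough

Let $\emptyset=G_0\subset G_1\subset\dots\subset G_n=G$ be the sublevel sets of a filtration function on a graph. The **intermediate complex** $\operatorname{IC}_j$ is the closure of $G_j\setminus G_{j-1}$.

**Definition 2 (JRG).** For $1\le j\le n$, put $G_{n+j}=G/(\operatorname{IC}_n\cup\dots\cup\operatorname{IC}_{n-j+1})$. **Forward**, **backward** and **FB-persistence** are the diagrams, in all degrees, of the respective sequences

$$G_1\to\dots\to G_n,\qquad G_n\to\dots\to G_{2n},\qquad G_1\to\dots\to G_{2n}.$$

A filtration is **permutation equivariant** if it depends only on the graph and its vertex colors, and not on the numbering of the vertices. Filtrations by color and by degree are examples. In both, an edge takes the larger value of its endpoints.

> **Theorem 1 (Expressivity; JRG, Theorem 1).** FB-persistence determines forward and backward persistence. The converse fails: there are graphs $G,H$ with a permutation equivariant filtration whose forward diagrams agree, whose backward diagrams agree, and whose FB diagrams differ. The filtration can be taken to be by color or by degree.

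Informally, the forward diagram says when components appear, and the backward diagram says when they are absorbed. Neither says which appearance belongs to which absorption.

## 4 Stability

In $(f,g)$-FB persistence, JRG include cells in the order given by $f$. They then contract the intermediate complexes of $g$, in increasing order, into a single point. The contraction at value $a$ of $g$ receives the function time $\max f+a$. The intermediate complexes up to that value have union $\{g\le a\}$, so their definition reads as follows.

**Definition 3 (JRG).** For positive filtration functions $f,g$ on $X$,

$$\operatorname{PH}^{FB}_k(X,f,g)=\operatorname{PH}_k(f,\ \max f+g).$$

> **Theorem 2 (Stability).** For any two schedules on $X$ and every $k\ge0$,
> $$d_B\big(\operatorname{PH}_k(f,h),\operatorname{PH}_k(f',h')\big)\le\max\{\|f-f'\|_\infty,\ \|h-h'\|_\infty\}.\tag{1}$$
> In particular, for positive filtration functions $f,g,f',g'$,
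> $$d_B\big(\operatorname{PH}^{FB}_k(X,f,g),\operatorname{PH}^{FB}_k(X,f',g')\big)\le\|f-f'\|_\infty+\|g-g'\|_\infty.\tag{2}$$
> Both bounds also hold for bijections between the full diagrams.

The bound in JRG's Theorem 2 is $2\|f-f'\|_\infty+\|g-g'\|_\infty+|\max f-\max f'|$, so (2) implies their theorem. For $k>0$, the better constant can also be read from an intermediate estimate in their proof. For $k=0$, it improves what their proof gives.

**Remark 1 (Sharpness).** Equality occurs in (2) in every degree. Let $X$ be the boundary of a $(k+1)$-simplex, let $\alpha,\beta\ge0$, and let $R>2(\alpha+\beta)$. Take the constant functions $f=1$, $g=R$, $f'=1+\alpha$, $g'=R+\beta$. The only finite point in degree $k$ moves from $(1,1+R)$ to $(1+\alpha,1+R+\alpha+\beta)$. Matching it to the diagonal costs at least $R/2$, so the distance is $\alpha+\beta$.

**Remark 2 (Hourglass persistence).** In JRG's hourglass persistence, contractions may begin before the inclusions end. Fix the intermediate complexes, and suppose $\operatorname{IC}_j$ is included at time $s_j$ and contracted at time $r_j\ge s_j$. This is the schedule

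$$f(\sigma)=\min\{s_j:\sigma\in\operatorname{IC}_j\},\qquad h(\sigma)=\min\{r_j:\sigma\in\operatorname{IC}_j\}.$$

By (1), changing each $s_j$ and $r_j$ by at most $\varepsilon$ moves the diagram by at most $\varepsilon$.

## 5 Conclusion

The stability of FB-persistence follows from one formula for a pair of flags, and its added expressivity is already visible on three edges. The same formula handles any interleaving of inclusions and contractions once their times are given. We do not address how to derive canonical hourglass times from a single filtration function, which JRG leave open.

# Appendix

## A Proofs for Section 3

**Proof of Theorem 1.** The first claim follows by restriction, as in JRG. An interval decomposition on the steps $1,\dots,2n$ restricts to interval decompositions on $1,\dots,n$ and on $n,\dots,2n$. The forward and backward bars are therefore the nonempty intersections of the FB bars with these two ranges.

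For the second claim, let $G$ and $H$ each consist of three disjoint edges. Filter by color, with the endpoints colored as follows.

| | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| $G$ | 1, 3 | 1, 3 | 2, 2 |
| $H$ | 1, 3 | 2, 3 | 1, 2 |

*Forward.* Each component appears at its smaller color and stays contractible. Both graphs give $(1,\infty),(1,\infty),(2,\infty)$ in degree zero and nothing in higher degrees. Their trivial pairs $(2,2),(3,3),(3,3)$ also agree.

*Backward.* In both graphs, $\operatorname{IC}_3=e_1\cup e_2$ and $\operatorname{IC}_2\supseteq e_3$. The two backward sequences are therefore isomorphic:

$$e_1\sqcup e_2\sqcup e_3\ \to\ *\sqcup e_3\ \to\ *\ \to\ *.$$

*FB.* Step 1 consists of the two vertices of color 1. In $G$ they lie on $e_1$ and $e_2$, so they are identified at step 4. In $H$ they lie on $e_1$ and $e_3$, so they are in different components at step 4. The map on $H_0$ from step 1 to step 4 thus has rank 1 for $G$ and rank 2 for $H$. This rank counts the bars containing both steps, so the diagrams differ.

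To use degrees instead, attach $c-1$ loops to each vertex of color $c$. Its degree becomes $2c-1$, so degree and color give the same sequence of subgraphs. Each space in the FB sequence is now the earlier one with loops attached, and $H_0$ is unchanged. The loops present form a basis of $H_1$, and a loop at color $c$ is included at step $c$ and contracted at step $7-c$. Both graphs have two vertices of each color, so their diagrams in degree one agree. ∎

## B Proofs for Section 4

### B.1 A Lemma on Two Flags

Let $V$ be a finite-dimensional vector space over $\mathbb Z/2$. A **clock** is a function $u:V\setminus\{0\}\to\mathbb R\cup\{\infty\}$ such that

$$V^u_t=\{0\}\cup\{c:u(c)\le t\}$$

is a subspace for every $t\le\infty$. A basis **fits** $u$ if each $V^u_t$ is spanned by the basis vectors that it contains.

Given a clock $b$, refine the chain of subspaces $V^b_t$ to a flag $0=F_0\subset\dots\subset F_n=V$ with $\dim F_j=j$. Call the sets $L_j=F_j\setminus F_{j-1}$ its **layers**. Each $V_t^b$ either contains $L_j$ or misses it, so $b$ has a constant value $b_j$ on $L_j$.

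**Lemma 1.** *For any second clock $d$, some basis $E$ fits both $b$ and $d$. The multiset $D(b,d)=\{(b(e),d(e)):e\in E\}$ is the same for every such basis, and*

$$D(b,d)=\Big\{\big(b_j,\ \min_{L_j}d\big):1\le j\le n\Big\}.\tag{3}$$

**Proof.** Choose $e_j\in L_j$ minimizing $d$. Then $e_1,\dots,e_j$ is a basis of $F_j$ for each $j$, so $E=\{e_1,\dots,e_n\}$ fits $b$.

Suppose $c\in V^d_t\cap L_j$. Then $d(e_j)\le d(c)\le t$, so $e_j\in V^d_t$ and $c-e_j\in V^d_t\cap F_{j-1}$. By induction on $j$, the vector $c$ is a sum of basis vectors lying in $V^d_t$. Thus $E$ fits $d$, and it gives the multiset (3).

For any basis fitting both clocks, the number of its vectors with $b(e)\le s$ and $d(e)\le t$ equals $\dim(V^b_s\cap V^d_t)$. These numbers do not depend on the basis, and they determine the multiset by inclusion–exclusion. ∎

### B.2 Proof of Theorem 2

**Step 1: the diagram comes from two clocks.** Let $V=C_k(X)$, and let $q_t:C_k(K_t)\to C_k(Y_t)$ be induced by the quotient map. Define subspaces $B_t\subseteq Z_t\subseteq V$ by

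$$Z_t=q_t^{-1}(\text{cycles of }Y_t),\qquad B_t=q_t^{-1}(\text{boundaries of }Y_t).$$

Since $q_t$ is surjective, it identifies $Z_t/B_t$ with $H_k(Y_t)$.

Use primes for the second schedule. If $K_s\subseteq K'_t$ and $A_s\subseteq A'_t$, the inclusion descends to a cellular map $Y_s\to Y'_t$. This map sends cycles to cycles and boundaries to boundaries, so

$$Z_s\subseteq Z'_t\quad\text{and}\quad B_s\subseteq B'_t.\tag{4}$$

Apply this first with the two schedules equal. It shows that $Z_t$ and $B_t$ increase with $t$, and that these inclusions induce the maps $H_k(Y_s)\to H_k(Y_t)$. We obtain two clocks

$$b(c)=\min\{t:c\in Z_t\},\qquad d(c)=\min\{t:c\in B_t\},$$

with $\min\emptyset=\infty$ and $b\le d$. The minima exist because $(K_t,A_t)$ is empty for small $t$ and is a right-continuous step function with finitely many steps.

Take a basis fitting $b$ and $d$. The classes of its vectors with $b(e)\le t<d(e)$ form a basis of $Z_t/B_t$, and the structure maps send the class of $e$ to the class of $e$. This is an interval decomposition with bars $[b(e),d(e))$. Hence $\operatorname{PH}_k(f,h)$ is $D(b,d)$ with its diagonal points removed.

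**Step 2: change one clock at a time.** Let $\varepsilon$ be the right side of (1). Then $K_t\subseteq K'_{t+\varepsilon}$ and $A_t\subseteq A'_{t+\varepsilon}$ for all $t$, and likewise with the schedules exchanged. By (4),

$$|b-b'|\le\varepsilon\quad\text{and}\quad|d-d'|\le\varepsilon\qquad\text{on }V\setminus\{0\}.$$

Apply (3) to $(b,d)$ and to $(b,d')$, using the same layers. Since $|\min_{L_j}d-\min_{L_j}d'|\le\varepsilon$, matching by $j$ gives a bijection

$$D(b,d)\to D(b,d')$$

that fixes first coordinates and moves second coordinates by at most $\varepsilon$.

Lemma 1 assumes no relation between its two clocks, and exchanging them only exchanges the coordinates of $D$. The same argument with layers for $d'$ therefore gives a bijection

$$D(b,d')\to D(b',d')$$

that fixes second coordinates and moves first coordinates by at most $\varepsilon$. The composite moves each coordinate only once, which proves (1).

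For (2), take $h=\max f+g$ and $h'=\max f'+g'$. Then

$$\|h-h'\|_\infty\le|\max f-\max f'|+\|g-g'\|_\infty\le\|f-f'\|_\infty+\|g-g'\|_\infty.$$

**Full diagrams.** For the last assertion, it suffices to show that $D(b,d)$ is the full diagram. Apply Step 1 to the sequence that treats one cell at a time, indexed by step number. At a stage $(K,A)$, let $N_i$ be the kernel of $C_i(K)\to C_i(K/A)$. It equals $C_i(A)$ for $i>0$, and for $i=0$ it consists of the sums of an even number of vertices of $A$. With $N_{-1}=0$, we have

$$Z=\{c\in C_k(K):\partial c\in N_{k-1}\},\qquad B=\partial C_{k+1}(K)+N_k.$$

So $Z$ can grow only when a $k$-cell is included or a $(k-1)$-cell is contracted. Similarly, $B$ can grow only when a $(k+1)$-cell is included or a $k$-cell is contracted. No step enlarges both, so every vector in a basis fitting the two finer clocks gives a nonempty bar. That basis also fits $b$ and $d$, whose subspaces occur in the finer sequence. Labeling steps by their times turns these bars into $D(b,d)$. ∎

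## C Comparison with Other Proofs

**Coning and interpolation.** JRG need a comparison between cones and quotients, a triangulation theorem, classical stability, and a separate argument in degree zero. Replacing classical stability by the elementary proof of Skraba & Turner (2021) still requires converting contractions to inclusions. It also requires the persistence pairing of cells, the independence of the diagram from tie-breaking, and the subdivision of a path of filtrations at its crossings. Appendix B uses none of these.

**Algebraic stability.** The maps behind (4) form an interleaving, so (1) also follows from algebraic stability. That theorem has proofs by interpolation of modules (Chazal et al., 2009), induced matchings (Bauer & Lesnick, 2015), Hall's theorem (Bjerkevik, 2021), and matrix reduction (Moy, 2026). These proofs treat abstract persistence modules, which is more general than our setting, but they do not see trivial pairs. Here both modules are subquotients of the same space $C_k(X)$, and Lemma 1 takes the place of that theory.

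**Filtered chain complexes.** Usher & Zhang (2016, Theorem 3.5 and Proposition 9.3) and Mémoli & Zhou (2022) place the two filtrations on the source and target of a boundary operator. They control the barcode through non-Archimedean singular value decompositions, using a reduction algorithm and dual spaces. With both clocks on one space, choosing a minimizer in each layer replaces the algorithm, and exchanging $b$ with $d$ replaces duality.
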